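# The Statistical Price of Double Regularization in Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly regularized Markov decision process (MDP) charges the agent for leaving a reference policy and charges an adversary for leaving the nominal dynamics. The known online guarantees assume a bounded ratio between worst-case and nominal visitation measures, and they suggest that adding the policy regularizer is statistically free. We remove this assumption and determine the minimax rates when both regularizers are KL divergences, with weights $\eta$ and $\beta$, and the total reward is at most one. Once the horizon is at least polylogarithmic in the number of episodes $K$, the regret scales as $K^{\alpha}$ and an $\epsilon$-optimal policy costs $\epsilon^{-\gamma}$ episodes. Both exponents are explicit functions of $(\beta,\eta)$. For $\beta=\eta$ they are
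$$\alpha=\tanh\frac1{4\beta},\qquad \gamma=\cosh\frac1{2\beta}.$$
Thus two regularizers that are each benign can together make the exponent of $1/\epsilon$ exponentially large. When transitions have boundedly many successors, our upper and lower bounds also match in the numbers of states and actions and in the horizon, up to logarithms. The regret-optimal algorithm is purely pessimistic, and its guarantee extends to linear MDPs with continuous states and actions.

## 1. Introduction

Reinforcement learning (RL) uses two kinds of regularization. Policy regularization produces soft policies and allows logarithmic regret (Zhao et al., 2025). Dynamics regularization produces policies that tolerate a shift of the transitions (Yang et al., 2023; Zhang et al., 2024). He, Liu & Xu (2026) combined the two in the doubly regularized MDP. Their $\sqrt K$ regret bounds have the same form as those for dynamics regularization alone, and they concluded that the combination costs no additional samples.

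These bounds contain the ratio $C_{vr}$ between worst-case and nominal visitation measures, which is assumed to be polynomially bounded. The ratio depends on the regularizers themselves, so the assumption conceals any interaction between them. We ask how hard the problem is without it.

The interaction turns out to determine the rate. Without a policy regularizer, a KL-penalized adversary can inflate the probability of a trajectory by at most a constant factor, because it never pays more than the reward at stake. With a policy regularizer, every penalty paid by the agent replenishes that budget. The inflation can then compound along the trajectory, and we compute exactly how fast.

Our contributions are the following.

- We prove that for long horizons the minimax regret is $\widetilde\Theta\big((SAH)^{1-\alpha}K^\alpha\big)$ when transitions have boundedly many successors. For general transitions the bounds differ by a further factor of at most $S^{1-\alpha}$. The exponent $\alpha$ takes every value in $(0,1)$.

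- We prove that the minimax sample complexity is $\widetilde\Theta(SAH\,\epsilon^{-\gamma})$ in the same sense, with a gap of at most $S$ for general transitions. The exponent $\gamma$ takes every value in $(1,\infty)$. With either regularizer alone, or with a simulator, the exponent is at most two.

- We show that pessimistic value iteration attains the optimal regret exponent with no exploration mechanism other than its soft policy.

- We extend the regret bound to linear MDPs with no coverage condition.

**Notations** We write $[H]=\{1,\dots,H\}$, $Pf=\mathbb E_P[f]$, $p'=p/(p-1)$, and $\mathsf H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. Recall that $\mathsf H^2\le\mathrm{KL}$. The letters $c,C$ denote positive constants that depend only on $(\beta,\eta)$ and may change between lines. They can be exponential in $1/\beta+1/\eta$. The symbol $\mathcal O$ hides such constants, and a tilde also hides logarithms.

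## 2. Most Related Work

**Online Robust MDPs** Early guarantees use fail states or a vanishing minimal value (Liu & Xu, 2024; Lu et al., 2024). He et al. (2025) introduced $C_{vr}$ and proved upper and lower bounds in terms of it. He, Liu & Xu (2026) carried the upper bounds over to doubly regularized MDPs. These results do not say how large the ratio can be for given regularizers.

**MDPs with One Regularizer** Policy regularization alone allows $1/\epsilon$ sample complexity (Tiapkin et al., 2023) and logarithmic regret (Zhao et al., 2025). In contextual bandits it makes greedy sampling sufficient (Wu et al., 2025). A KL dynamics penalty alone is equivalent to entropic risk (Zhang et al., 2024). There the regret is $\sqrt K$ (Fei et al., 2021) and the sample complexity is $\epsilon^{-2}$ (Essakine & Vernade, 2026), with constants exponential in the reward range divided by $\beta$.

**Power-Law Coverage** The closest technical precedent is A. Liu (2026), on offline, non-robust, KL-regularized RL. That paper shows that the reference policy covers the optimal policy up to a power, whose order it identifies at high temperature. It uses a chain with "go" and "quit" actions, and it analyzes pessimistic soft value iteration through the squared sum of residuals along a path. Our regret construction and our second-order bound are relatives of these arguments. The obstruction in that paper comes from passive data, whereas ours survives arbitrary exploration, and we determine the exponents exactly. Our main inequality is a reverse Hölder inequality of the type known for exponential martingales (Kazamaki, 1994). We prove it by the Bellman function method (see Vasyunin & Volberg, 2012).

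## 3. Preliminaries

**Doubly Regularized MDP** An instance has $S$ states, $A$ actions, horizon $H$, a fixed initial state $s_1$, unknown nominal kernels $P_h^o$, known rewards $r_h\ge0$, and a known reference policy $\widetilde\pi$. Under $P^o$, the total reward from any step and state is almost surely at most one for every policy. Each $P_h^o(\cdot|s,a)$ is supported on at most $B$ states. The supports are unknown, and $B=S$ is always allowed. For $\beta,\eta>0$,
$$V_h^\pi(s)=\inf_P\mathbb E_{\pi,P}\Big[\sum_{t=h}^H\Big(r_t+\beta\,\mathrm{KL}(P_t\|P_t^o)(s_t,a_t)-\eta\,\mathrm{KL}(\pi_t\|\widetilde\pi_t)(s_t)\Big)\,\Big|\,s_h=s\Big].$$
A uniform $\widetilde\pi$ gives Shannon entropy regularization, up to a policy-independent constant. If the total reward is at most $R$, divide the rewards, $\beta$ and $\eta$ by $R$. The setting of He, Liu & Xu (2026) is $R=H$.

**Dynamic Programming Principle** Let $\mathcal T_hV=r_h-\beta\log P_h^oe^{-V/\beta}$. By Proposition 3.1, Lemma D.6 and (4.5) of He, Liu & Xu (2026), a Markov policy satisfies
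$$Q_h^\pi=\mathcal T_hV_{h+1}^\pi,\qquad V_h^\pi=\mathbb E_{\pi_h}Q_h^\pi-\eta\,\mathrm{KL}(\pi_h\|\widetilde\pi_h),$$
and the optimum satisfies
$$Q_h^*=\mathcal T_hV_{h+1}^*,\qquad V_h^*=\eta\log\mathbb E_{\widetilde\pi_h}e^{Q_h^*/\eta},\qquad \pi_h^*=\widetilde\pi_he^{(Q_h^*-V_h^*)/\eta}.\tag{3.1}$$
The worst-case kernel for $\pi^*$ is $P_h^w\propto P_h^oe^{-V_{h+1}^*/\beta}$.

**Learning Goal** The agent runs policies $\pi^1,\dots,\pi^K$ in the nominal environment. We write $\mathbb E_\pi$ for expectation over nominal trajectories and put $\mathrm{Gap}(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. One goal is to minimize $\mathrm{Regret}(K)=\sum_k\mathrm{Gap}(\pi^k)$. The other, policy identification, is to output one policy with a small gap after the $K$ episodes.

## 4. Algorithm

Algorithm 1 serves both goals. It follows the value iteration template of He, Liu & Xu (2026), with a variance-aware bonus that lowers the value estimate.

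> **Algorithm 1** Pessimistic Robust Soft Value Iteration
>
> For $k=1,\dots,K+1$:
> 1. Set $V_{H+1}^k=0$. For $h=H,\dots,1$, compute $Q_h^k$ by (4.1) and $V_h^k,\pi_h^k$ by (4.2).
> 2. If $k\le K$, collect one trajectory. In *regret mode* execute $\pi^k$. In *identification mode* execute the policy $\varpi^k$ of Section 4.3.
>
> Return $\pi^{K+1}$.

### 4.1. Model Estimation

Let $n_h^k(s,a)$ be the number of visits before episode $k$. Let $\widehat P_h^k(\cdot|s,a)$ be the empirical next-state law, chosen arbitrarily if there are no visits. For $\delta\in(0,1)$, set
$$\iota=2\log(3SAHK/\delta),\qquad \xi_h^k(s,a)=\frac{B\iota}{n_h^k(s,a)\vee1}.$$

### 4.2. $Q$-function Estimation

With $f_h^k=e^{-V_{h+1}^k/\beta}$, define
$$b_h^k=2\sqrt{\mathrm{Var}_{\widehat P_h^k}(f_h^k)\,\xi_h^k}+\xi_h^k,\qquad Q_h^k=r_h-\beta\log\operatorname{clip}\big(\widehat P_h^kf_h^k+b_h^k\big),\tag{4.1}$$
where $\operatorname{clip}$ projects onto $[e^{-1/\beta},1]$.

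### 4.3. Policy Update

The value and policy are
$$V_h^k=\eta\log\mathbb E_{\widetilde\pi_h}e^{Q_h^k/\eta},\qquad \pi_h^k=\widetilde\pi_he^{(Q_h^k-V_h^k)/\eta}.\tag{4.2}$$
Identification mode explores with $1/n$ bonuses, following Ménard et al. (2021). The policy $\varpi^k$ is greedy for
$$U_h^k=\min\Big\{1,\ 7\xi_h^k+\widehat P_h^k\big[\max_{a}U_{h+1}^k(\cdot,a)\big]\Big\},\qquad U_{H+1}^k=0.$$

## 5. Theoretical Results

One identity shows how the regularizers interact. By (3.1), the log-likelihood ratio between worst-case and nominal dynamics along a trajectory is
$$\sum_h\log\frac{P_h^w}{P_h^o}=\frac{V_1^*(s_1)-\sum_hr_h}{\beta}+\frac\eta\beta\sum_h\log\frac{\pi_h^*}{\widetilde\pi_h}.$$
The first term is at most $1/\beta$. The second appears only when both regularizers are present, and it can grow linearly in $H$. Its tail is governed by the following integral.

**Definition 5.1** (Critical exponents). For $p>1$ and $m\in\{1,p\}$, let
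$$\Lambda(m,p)=\int_{-\infty}^\infty\frac{dw}{\max\big\{mw^2+w/\eta,\ \ p(w-1/\beta)^2+(w-1/\beta)/\beta\big\}}.$$
Define $p_R,p_I$ by $\Lambda(p_R,p_R)=\Lambda(1,p_I)=1$. Put $\alpha=1/p_R$ and $\gamma=p_I/(p_I-1)$.

**Proposition 5.2.** The exponents are well defined, with $0<\alpha<1$ and $1<\gamma<1/(1-\alpha)$. Moreover,
$$\frac1\alpha=1+\min_{0<v<1}\Big\{\frac{\beta/\eta}{e^{v/\eta}-1}+\frac1{e^{(1-v)/\beta}-1}\Big\}.\tag{5.1}$$
If $\beta=\eta$, then $\alpha=\tanh\frac1{4\beta}$ and $\gamma=\cosh\frac1{2\beta}$. As $\eta\downarrow0$, we have $\alpha\to1-e^{-1/\beta}$ and $\gamma\to e^{1/\beta}$.

**Theorem 5.3** (Upper bounds). For every instance, each of the following holds with probability at least $1-\delta$.

(a) In regret mode, $\mathrm{Regret}(K)\le C\iota^6\,(BSAH)^{1-\alpha}K^\alpha$.

(b) In identification mode, $\mathrm{Gap}(\pi^{K+1})\le C\iota^6\,(BSAH/K)^{1/\gamma}$.

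**Theorem 5.4** (Lower bounds). Let $S\ge8$, let $A$ be even, and let $K\ge SAH$ and $H\ge C\log^3K$. Consider any algorithm, possibly randomized and using history-dependent policies. Each of the following holds on some instance with $B=3$ and uniform $\widetilde\pi$.

(a) $\mathbb E[\mathrm{Regret}(K)]\ge c\,(SAH)^{1-\alpha}K^\alpha$.

(b) With probability at least $1/4$, the output satisfies $\mathrm{Gap}(\widehat\pi)\ge c\,(SAH/K)^{1/\gamma}$.

Hence $\alpha$ and $\gamma$ are the best exponents in any guarantee that is polynomial in $S,A,H$. The table compares them with the singly regularized rates.

| Regularizers | Regret | Episodes for gap $\epsilon$ |
|---|---|---|
| Policy only | $\mathrm{polylog}\,K$ | $\epsilon^{-1}$ |
| Dynamics only | $K^{1/2}$ | $\epsilon^{-2}$ |
| Both, $\beta=\eta=1$ | $K^{0.24\ldots}$ | $\epsilon^{-1.12\ldots}$ |
| Both, $\beta=\eta=1/4$ | $K^{0.76\ldots}$ | $\epsilon^{-3.76\ldots}$ |
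| Both, $\beta=\eta=1/10$ | $K^{0.98\ldots}$ | $\epsilon^{-74.2\ldots}$ |

Logarithmic regret with a polynomial prefactor is impossible for every $(\beta,\eta)$. For $\beta=\eta$, regret $\widetilde{\mathcal O}(\sqrt K)$ with a polynomial prefactor is possible exactly when $\beta\ge1/(2\ln3)$. Since $\gamma<1/(1-\alpha)$, converting a regret bound never gives the optimal sample complexity. The difficulty is specific to online access: given a simulator, inequality (B.3) below with $\theta=1$ shows that $\widetilde{\mathcal O}(BH^2/\epsilon)$ samples per triple $(h,s,a)$ suffice.

**Remark 5.5** (The horizon condition). Some condition on $H$ is necessary. Each step changes likelihoods by at most $e^{1/\beta}$, so our analysis also gives regret $\widetilde{\mathcal O}(e^{H/\beta}BSAH)$. Conversely, for each $\sigma>0$, the proof of Theorem 5.4 gives both exponents of $K$ to within $\sigma$ as soon as $H\ge C_\sigma\log K$. Any better exponent therefore requires a prefactor $e^{\Omega(H)}$.

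**Remark 5.6** (Dense rewards). The hard instances pay their reward at the last step. Paying it in equal installments over appended steps changes no earlier value. After rescaling, the lower bounds therefore also hold with per-step rewards in $[0,1]$ and a reward range $R$ that is an arbitrarily large fraction of the horizon.

## 6. Linear MDP Extension

We now allow arbitrary measurable state and action spaces and keep the objective of Section 3.

**Assumption 6.1** (Jin et al., 2020). There are a known feature map $\phi$ into the unit ball of $\mathbb R^d$ and unknown vector measures $\mu_h$ with $P_h^o(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$. Whenever $|f|\le1$, we have $\|\int f\,d\mu_h\|_2\le\sqrt d$.

### 6.1. Algorithm

Write $\phi_h^j=\phi(s_h^j,a_h^j)$ and $\iota=2\log(3dHK/\delta)$. Set
$$\Sigma_h^k=I+\sum_{j<k}\phi_h^j(\phi_h^j)^\top,\qquad \boldsymbol w_h^k=(\Sigma_h^k)^{-1}\sum_{j<k}\phi_h^jf_h^k(s_{h+1}^j).$$
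In (4.1), replace $\widehat P_h^kf_h^k$ by $\phi^\top\boldsymbol w_h^k$. Use the bonus $b_h^k=C_b\,d\sqrt\iota\,\|\phi\|_{(\Sigma_h^k)^{-1}}$, where $C_b$ is a sufficiently large constant.

### 6.2. Theoretical Results

**Theorem 6.2.** Under Assumption 6.1, with probability at least $1-\delta$, this algorithm in regret mode satisfies
$$\mathrm{Regret}(K)\le C\iota^6\,(d^3H^2)^{1-\alpha}K^\alpha.$$

Theorem 5.4 with one-hot features shows that $\alpha$ is optimal already for $d=16$. The linear model of He, Liu & Xu (2026) instead penalizes each factor $\mu_{h,i}$ separately. The two objectives agree for one-hot features, so our lower bounds apply to both. Theorem 6.2 concerns only the penalty on the kernel.

## 7. Conclusion

We determined the regret and sample complexity exponents of doubly KL-regularized MDPs without a visitation assumption. For long horizons, the policy regularizer improves on $\sqrt K$ when both regularizers are strong, and it makes learning far harder when both are weak. It remains open to remove the factor $B$ and to find the exponents for other pairs of regularizers.

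## A. Proof of the Formulas for the Exponents

*Proof of Proposition 5.2.* Let $g_1,g_2$ be the two quadratics in Definition 5.1, in order, and let $g=\max\{g_1,g_2\}$. For $w\le0$,
$$g_2(w)=(1/\beta-w)\big((p-1)/\beta-pw\big)>w^2\ge g_1(w).$$
For $w>0$ we have $g_1(w)>w^2$. Hence
$$g(w)>w^2\ \text{ for all }w,\qquad \int_{-\infty}^0\frac{dw}{g(w)}=\beta\log p'.\tag{A.1}$$

For either choice of $m$, the function $g$ is pointwise nondecreasing in $p$. By (A.1) and dominated convergence, $\Lambda$ decreases continuously and strictly from $\infty$ to $0$ on $p\in(1,\infty)$. So $p_R,p_I$ exist and are unique. Since $\Lambda(1,p)>\Lambda(p,p)$, we get $p_I>p_R$, which is $\gamma<1/(1-\alpha)$. As $\eta\downarrow0$, the integral over $w>0$ vanishes and $\Lambda\to\beta\log p'$. This gives the two limits.

The difference $g_2-g_1$ is positive at $0$ and negative at the zeros $1/(p'\beta)$ and $1/\beta$ of $g_2$. For $m=1$ it is a convex quadratic, so its roots satisfy $0<w_1<1/(p'\beta)<1/\beta<w_0$. For $m=p$ it is affine, with one root $w_1\in(0,1/(p'\beta))$, and we set $w_0=\infty$. In both cases $g=g_1$ on $(w_1,w_0)$ and $g=g_2$ elsewhere. Integrating the three pieces gives
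$$\Lambda=\beta\log\kappa_0+\eta\log\frac{1+1/(m\eta w_1)}{1+1/(m\eta w_0)}-\beta\log\kappa_1,\qquad \kappa_j:=1+\frac1{p(\beta w_j-1)}.\tag{A.2}$$
Here $0<\kappa_1<1\le\kappa_0$.

Take $m=p=p_R$ and $v_1=1+\beta\log\kappa_1$. By (A.2), the two terms in braces in (5.1) equal $p\beta w_1$ and $p-1-p\beta w_1$ at $v_1$. Their derivatives there are $-p\beta g_1(w_1)$ and $p\beta g_2(w_1)$, which cancel. Their sum is convex in $v$, so (5.1) follows.

Finally, let $\beta=\eta$. For $m=p$ we have $\beta w_1=(p-1)/(2p)$, and (A.2) becomes $\Lambda=2\beta\log\frac{p+1}{p-1}$. Hence $\alpha=\tanh\frac1{4\beta}$.

For $m=1$, the numbers $y=\beta w_j$ solve $y^2+1=p(y-1)^2$, so they equal $z>1$ and $1/z$. Both $\kappa_0/\kappa_1$ and the middle fraction in (A.2) equal $z$. Thus $2\beta\log z=1$ and $\gamma=(z^2+1)/(2z)=\cosh\frac1{2\beta}$. $\square$

## B. Proofs of the Upper Bounds in Tabular Setting

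### B.1. Proofs of the Main Results

The first lemma takes the place of the visitation ratio assumption. The second compares truncated costs in two nearby models.

**Lemma B.1.** Let $Q_h\ge0$ be functions, let $V_h,\pi_h$ be given by (4.2), and let $V_{H+1}=0$. Put $e_h=\mathcal T_hV_{h+1}-Q_h$ and $\nu_h=\mathrm{Var}_{P_h^o}(e^{-V_{h+1}/\beta})$. Suppose that for some functions $\xi_h\ge0$,
$$0\le e_h\le C\Big(\sqrt{(\nu_h+1/H)\,\xi_h}+\xi_h\Big).\tag{B.1}$$
Let $\zeta=\min\{1,\sum_h\xi_h(s_h,a_h)\}$ and $L=\log(eK)$. Then
$$\mathrm{Gap}(\pi)\le CL^4\Big(\mathbb E_\pi\zeta+\frac1K\Big)^{1-\alpha},\qquad \mathrm{Gap}(\pi)\le CL^4\Big(\sup_{\varpi}\mathbb E_\varpi\zeta+\frac1K\Big)^{1/\gamma}.\tag{B.2}$$
The supremum is over history-dependent policies. The first bound also holds on general state and action spaces.

**Lemma B.2.** Suppose $\mathsf H^2(P_h,P_h')\le\xi_h$ at every state-action pair. For $t\ge0$, define backward from zero
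$$u_h=\min\{1,\ t\xi_h+P_hu_{h+1}\},\qquad u_h'=\min\{1,\ (t+6)\xi_h+P_h'u_{h+1}'\}.$$
The next action is either maximized in both recursions or given by the same deterministic policy. Then $u_h\le4u_h'$.

*Proof of Theorem 5.3.* Apply Lemma E.1 to every triple $(h,s,a)$ and every count up to $K$. With probability at least $1-\delta/2$, we have $\mathsf H^2(\widehat P_h^k,P_h^o)\le\xi_h^k$ throughout. At unvisited pairs this holds because $\xi_h^k\ge2$. Lemma E.2 then gives
$$|(\widehat P_h^k-P_h^o)f_h^k|\le b_h^k\le2\sqrt{\nu_h^k\xi_h^k}+3\xi_h^k.$$

Suppose inductively that $0\le V_{h+1}^k\le V_{h+1}^*$. Then $P_h^of_h^k\in[e^{-1/\beta},1]$, and the clipped quantity in (4.1) lies between $P_h^of_h^k$ and $P_h^of_h^k+2b_h^k$. Therefore $0\le e_h^k\le2\beta e^{1/\beta}b_h^k$. This continues the induction and proves (B.1).

Along the observed trajectories, $\sum_{k,h}\xi_h^k\le BSAH\iota(2+\log K)$. Each episode contributes at most $BH\iota$. Let $\bar\pi^k$ be the policy executed in episode $k$. By Lemma E.3, with probability at least $1-\delta/2$,
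$$\sum_{k=1}^K\mathbb E_{\bar\pi^k}\sum_h\xi_h^k\le D:=CBSAH\iota^2.$$

For (a), the first bound in (B.2) and concavity give $\mathrm{Regret}(K)\le CL^4K^\alpha(D+1)^{1-\alpha}$.

For (b), Jensen's inequality and backward induction show that $\sup_\varpi\mathbb E_\varpi\zeta^k$ is at most the value of the maximizing recursion with kernel $P^o$ and $t=1$. Apply Lemma B.2 from $P^o$ to $\widehat P^k$ with $t=1$. Then apply it from $\widehat P^k$ to $P^o$ along $\varpi^k$ with $t=7$. This gives
$$\sup_\varpi\mathbb E_\varpi\zeta^k\le4\max_aU_1^k(s_1,a)\le16\cdot13\;\mathbb E_{\varpi^k}\sum_h\xi_h^k.$$
Since $\zeta^{K+1}\le\zeta^k$, averaging over $k$ yields $\sup_\varpi\mathbb E_\varpi\zeta^{K+1}\le208D/K$. The second bound in (B.2) completes the proof. $\square$

### B.2. Proofs of the Technical Lemmas

*Proof of Lemma B.1.* Since $e_h\ge0$, backward induction gives $0\le Q_h\le Q_h^\pi\le Q_h^*\le1$. Define the tilted kernel $\widetilde P_h\propto P_h^oe^{-V_{h+1}/\beta}$, and let $\mathbb Q$ be the trajectory law of $(\pi,\widetilde P)$. Let $\mathcal F_h$ be the history through $(s_h,a_h)$. Put
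$$\theta=1/L,\qquad G_h=\sum_{t\le h}e_t(s_t,a_t).$$
Let $\tau$ be the first $h$ with $G_h>\theta$, or $H$ if there is none.

**Step 1: the gap is quadratic in the residuals.** We show that
$$\mathrm{Gap}(\pi)\le C\theta^{-2}\,\mathbb E_{\mathbb Q}\min\{1,G_\tau^2\}.\tag{B.3}$$
For $\bullet\in\{*,\pi\}$, let $D_h^\bullet=G_{h-1}+(Q_h^\bullet-Q_h)(s_h,a_h)$. The Bellman equations give
$$Q_h^\bullet-Q_h=e_h-\beta\log\widetilde P_he^{-(V_{h+1}^\bullet-V_{h+1})/\beta},$$
$$V_h^*-V_h=\eta\log\mathbb E_{\pi_h}e^{(Q_h^*-Q_h)/\eta},\qquad V_h^\pi-V_h=\mathbb E_{\pi_h}(Q_h^\pi-Q_h).$$
For any bounded $X$, Jensen's inequality gives $-\beta\log\mathbb Ee^{-X/\beta}\le\mathbb EX\le\eta\log\mathbb Ee^{X/\eta}$. Hence $e^{D_h^*/\eta}$ and $e^{-D_h^\pi/\beta}$ are $\mathbb Q$-submartingales. By optional stopping and $\log x\le x-1$,
$$\mathrm{Gap}(\pi)\le\mathbb E_{\mathbb Q}\Big[\eta\big(e^{D_\tau^*/\eta}-1\big)+\beta\big(e^{-D_\tau^\pi/\beta}-1\big)\Big].$$

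If $G_\tau\le\theta$, then $\tau=H$ and $D_\tau^*=D_\tau^\pi=G_\tau$. The linear terms cancel, and the integrand is at most $CG_\tau^2$. If $G_\tau>\theta$, then $0\le D_\tau^\pi\le D_\tau^*\le2$, and the integrand is at most $C$. This proves (B.3).

**Step 2: the total variance is logarithmic.** This is a version of the total variance argument of Azar et al. (2013). Define
$$X_h=\theta+\sum_{t<h}r_t+V_h(s_h),\qquad Y_h=\theta+\sum_{t<h}r_t+Q_h(s_h,a_h),\qquad Z_h=Y_h+e_h.$$
By pessimism and the reward bound, all three lie in $[\theta,1+\theta]$. They satisfy
$$\mathbb E_{\pi_h}e^{-Y_h/\eta}=e^{-X_h/\eta},\qquad P_h^oe^{-X_{h+1}/\beta}=e^{-Z_h/\beta},\qquad \ell_h:=\frac{d\widetilde P_h}{dP_h^o}=e^{(Z_h-X_{h+1})/\beta}.\tag{B.4}$$
In particular, $\mathbb E_{\pi_h}Z_h\ge X_h$ and $\widetilde P_he^{X_{h+1}/\beta}=e^{Z_h/\beta}$. So for $h<H$,
$$\mathbb E_{\mathbb Q}\big[e^{2Z_{h+1}/\beta}\,\big|\,\mathcal F_h\big]-e^{2Z_h/\beta}\ge\mathrm{Var}_{\widetilde P_h}\big(e^{X_{h+1}/\beta}\big)\ge e^{-1/\beta}\nu_h.$$
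The last inequality uses $\ell_h\ge e^{-1/\beta}$ and the fact that $x\mapsto1/x$ is 1-Lipschitz on $[1,\infty)$. Since $\nu_H=0$, telescoping gives $\mathbb E_{\mathbb Q}[\sum_{t\ge h}\nu_t\,|\,\mathcal F_h]\le C_1:=e^{5/\beta}$.

Apply Markov's inequality at the first time the partial sums of $\nu_t$ exceed $2C_1j$. By induction on $j$, we get $\mathbb Q(\sum_h\nu_h>2C_1j)\le2^{-j}$.

Let $\zeta_\tau=\min\{1,\sum_{h\le\tau}\xi_h\}$. By (B.1) and Cauchy–Schwarz, $\min\{1,G_\tau^2\}\le C(1+\sum_h\nu_h)\zeta_\tau$. Taking $j=\lceil\log_2K\rceil$ and using (B.3), we obtain
$$\mathrm{Gap}(\pi)\le CL^3\big(\mathbb E_{\mathbb Q}\zeta_\tau+1/K\big).\tag{B.5}$$

**Step 3: a Bellman function.** For the first bound take $m=p$ and $p_*=p_R$. For the second take $m=1$ and $p_*=p_I$. Choose $p\in(1,p_*)$ with $\Lambda(m,p)=1+2\theta$. On $(0,1+2\theta)$, define $w$ and a positive function $F$ by
$$x=\int_{w(x)}^\infty\frac{dz}{g(z)},\qquad \frac{F'}F=w.$$
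Then $w'=-g(w)$. By (A.1), $-1/(1+2\theta-x)\le w(x)\le1/x$. Consequently, on $[\theta,1+\theta]$,
$$|w|\le1/\theta,\qquad \max F/\min F\le2/\theta.\tag{B.6}$$

A function $\Phi(x)$ is concave in the variable $e^{-x/t}$ exactly when $\Phi''+\Phi'/t\le0$. The inequality $w'\le-g_1(w)$ therefore says that $F^m$ is concave in $e^{-x/\eta}$. Likewise, $w'\le-g_2(w)$ says that $(e^{-x/\beta}F)^p$ is concave in $e^{-x/\beta}$. Jensen's inequality and (B.4) give
$$\|F(Y_h)\|_{L^m(\pi_h)}\le F(X_h),\qquad \|\ell_hF(X_{h+1})\|_{L^p(P_h^o)}\le F(Z_h)\le e^{e_h/\theta}F(Y_h).\tag{B.7}$$

**Step 4: change of measure.** For a history with $h\le\tau$, let $\mathrm q_h=\mathbb E_{\mathbb Q}[\zeta_\tau|\mathcal F_h]$. Let $\mathrm d_h$ be the nominal conditional expectation of $\zeta_\tau^{p'}$, where the continuation policy is $\pi$ if $m=p$ and the maximizing policy if $m=1$. Normalize $F$ so that its minimum on $[\theta,1+\theta]$ is one. We claim that
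$$\mathrm q_h\le e^{1-G_{h-1}/\theta}\,F(Y_h)\,\mathrm d_h^{1/p'}.$$
At $h=\tau$ this holds because $G_{\tau-1}\le\theta$.

For $h<\tau$, let $\bar{\mathrm d}$ be the $\pi_{h+1}$-average of $\mathrm d_{h+1}$ if $m=p$, and its maximum over actions if $m=1$. Hölder's inequality and the first part of (B.7) give
$$\mathbb E_{\pi_{h+1}}\big[F(Y_{h+1})\,\mathrm d_{h+1}^{1/p'}\big]\le F(X_{h+1})\,\bar{\mathrm d}^{1/p'}.$$
Since $P_h^o\bar{\mathrm d}=\mathrm d_h$, the induction hypothesis, Hölder's inequality and the second part of (B.7) give
$$\mathrm q_h\le e^{1-G_h/\theta}\,P_h^o\big[\ell_hF(X_{h+1})\,\bar{\mathrm d}^{1/p'}\big]\le e^{1-G_{h-1}/\theta}F(Y_h)\,\mathrm d_h^{1/p'}.$$
This proves the claim.

Average over $a_1$ in the same way, and use (B.6) and $\zeta_\tau^{p'}\le\zeta$. We obtain $\mathbb E_{\mathbb Q}\zeta_\tau\le2eL\,x^{1/p'}$, where $x=\mathbb E_\pi\zeta$ if $m=p$ and $x=\sup_\varpi\mathbb E_\varpi\zeta$ if $m=1$.

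By (A.1) and the monotonicity of $g$ in $p$, we have $2\theta\ge\beta\log(p'/p_*')$. Hence $0\le1/p_*'-1/p'\le2\theta/\beta$, and so
$$x^{1/p'}\le e^{2/\beta}(x+1/K)^{1/p_*'}.$$
Substituting into (B.5) proves (B.2), because $1/p_R'=1-\alpha$ and $1/p_I'=1/\gamma$. $\square$

*Proof of Lemma B.2.* Let $y$ take values in $[0,1]$. Lemma E.2 gives
$$P'y\le Py+\tfrac12\mathrm{Var}_P(y)+3\xi\le\sqrt{Py^2}+3\xi,$$
and therefore $(P'y)^2\le Py^2+6\xi$. With $\varphi(x)=1-(1-x)^2$, this reads $P\varphi(u)\le\varphi(P'u)+6\xi$ for every $u$ with values in $[0,1]$.

We prove $u_h\le2\varphi(u_h')$ by backward induction. The inequality is preserved by the choice of the next action, since $\varphi$ is increasing. If $u_h'\ge1/2$, it is trivial. Otherwise $u_h'$ is not truncated, and $\varphi'\ge1$ on $[0,1/2]$ gives
$$u_h\le t\xi_h+2P_h\varphi(u_{h+1}')\le(t+12)\xi_h+2\varphi(P_h'u_{h+1}')\le2\varphi(u_h').$$
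The lemma follows from $\varphi(x)\le2x$. $\square$

## C. Proofs of the Lower Bounds

### C.1. Construction of the Hard Instances

An instance consists of a known *funnel* followed by an unknown *core*. The funnel makes the core much more likely under the worst-case dynamics than under the nominal dynamics. There are two absorbing states $x_0,x_1$, and the only nonzero reward is $r_H(x_1,\cdot)=1$. Other states are reused across steps, and unspecified transitions lead to $x_0$.

Take $(m,p)=(p_R,p_R)$ for part (a) and $(m,p)=(1,p_I)$ for part (b). With $w_j,\kappa_j$ from (A.2), define $v_j=j+\beta\log\kappa_j$ for $j\in\{0,1\}$. Then $0\le v_0<v_1<1$, and $v_0=0$ exactly in part (a).

**The Core** As in Domingues et al. (2021), we use a waiting state and a tree. Regardless of the actions, the process leaves the waiting state at a uniformly random one of $\lfloor H/2\rfloor$ steps. It then descends a binary tree by fair coin flips. The number $S'$ of leaves is the largest power of two with $2S'+2\le S$.

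At each combination of leaf and step, group the actions into pairs. There are $N=S'\lfloor H/2\rfloor A/2$ pairs in total, and $cSAH\le N\le K$. In each pair, one action leads to $x_1$ and the other to $x_0$, according to an independent uniform sign. For all signs, every core state has optimal value $v_c=\eta\log\frac{1+e^{1/\eta}}2$.

**The Funnel** The funnel has $n$ rounds and two live states $0$ and $1$, and it starts at $1$. We arrange that live state $i$ has optimal value $v_i$ at every round boundary. In part (a), live state $0$ is replaced by $x_0$ and no longer counts as live.

After round $n$, each live state $i$ enters the core with a small constant probability. Otherwise it enters $x_0$ or $x_1$, with probabilities chosen to make its value $v_i$. This is possible because $0<v_i<1$.

A *$(j,t)$-move* goes to $x_j$ with probability $t$ and to live state $j$ otherwise. Its value and its worst-case probability of staying live are
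$$Q_j(t)=v_j-\beta\log(1-t+t\kappa_j),\qquad \frac{1-t}{1-t+t\kappa_j}.\tag{C.1}$$

Fix a small $\lambda>0$. In a round that starts at $i$, the agent either *stays*, making an $(i,t_i)$-move, or *switches*, making a $(1-i,\lambda)$-move. In part (a), switching simply leads to $x_0$. If the reference policy switches with probability
$$\omega_i(t_i)=\frac{e^{Q_i(t_i)/\eta}-e^{v_i/\eta}}{e^{Q_i(t_i)/\eta}-e^{Q_{1-i}(\lambda)/\eta}},$$
then the soft value of the round is exactly $v_i$.

We have $\omega_i(0)=0$. For small $\lambda$, we also have $c\le\omega_i'\le C$ on $[0,2\lambda]$, because $1-\kappa_i$ and $v_i-v_{1-i}$ are nonzero and have the same sign. Put $J=\lceil2\log_2(1/\lambda)\rceil$. We can therefore choose $t_i\in[\lambda,\lambda+C\lambda^2]$ so that $\omega_i(t_i)\in(0,1)$ is a multiple of $2^{-J}$.

To implement this with uniform $\widetilde\pi$, label half of the actions $0$ and half $1$. A round reads $J$ bits through deterministic transitions and switches if the resulting integer is below $2^J\omega_i(t_i)$. One more step performs the move. The comparison needs three states for each $i$, so eight states suffice in total. By (3.1), soft backups compose along deterministic transitions, so the round has the stated value.

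### C.2. Proofs of the Main Results

Let $\mathbb Q^\pi$ be the trajectory law under $\pi$ and $P^w$. Write $\mathbb Q^*=\mathbb Q^{\pi^*}$ and $\mathrm q=\mathbb Q^*(\text{core})$. Let $\mathrm d$ be the nominal probability of reaching the core, taken under $\pi^*$ in part (a) and maximized over all policies in part (b). Neither number depends on the signs.

**Lemma C.1.** For every sufficiently small $\lambda$, there is $n\le C\lambda^{-1}\log K$ such that
$$\mathrm d\le\frac N{16K},\qquad \mathrm q\ge c\,(N/K)^{1/p'+C\lambda}.$$

**Lemma C.2.** Every policy satisfies $\mathrm{Gap}(\pi)\ge\eta\,\mathsf H^2(\mathbb Q^\pi,\mathbb Q^*)$. Moreover, let $T$ be the number of the $K$ episodes that reach the core, and suppose $\mathbb ET\le N/4$ under random signs. Then any policy computed from the first $k\le K$ episodes has gap at least $c\,\mathrm q$ with probability at least $1/4$.

*Proof of Theorem 5.4.* Take $\lambda=c/\log K$. Lemma C.1 gives $\mathrm q\ge c(N/K)^{1/p'}$. The funnel and the tree use at most $C\log^3K$ steps, so the construction fits in the horizon. A constant $\lambda$ instead gives the statement in Remark 5.5.

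For (b), we have $\mathbb ET\le K\mathrm d\le N/4$. Lemma C.2 gives the claim for random signs, and hence for some fixed signs.

For (a), every trajectory that reaches the core makes the same sequence of moves. Its likelihood ratio between worst-case and nominal dynamics is therefore the constant $\mathrm q/\mathrm d$. The first part of Lemma C.2 gives $\mathbb Q^\pi(\text{core})\le2\mathrm q+2\,\mathrm{Gap}(\pi)/\eta$. Thus
$$\mathbb ET\le2K\mathrm d+\frac{2\mathrm d}{\eta\,\mathrm q}\,\mathbb E[\mathrm{Regret}(K)].$$
If $\mathbb E[\mathrm{Regret}(K)]\le\eta K\mathrm q$, then $\mathbb ET\le4K\mathrm d\le N/4$, and Lemma C.2 applies to every $\pi^k$. In either case,
$$\mathbb E[\mathrm{Regret}(K)]\ge cK\mathrm q\ge cN^{1-\alpha}K^\alpha.$$
Some fixed choice of signs attains this bound. $\square$

### C.3. Proofs of the Technical Lemmas

*Proof of Lemma C.1.* Define
$$\psi(x)=1-\frac{m\eta w_1}{1+m\eta w_1}\,e^{(v_1-x)/\eta}.$$
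By (A.2) and $\Lambda=1$, each live state $j$ satisfies $\psi(v_j)=1/(1+m\eta w_j)>0$ and $\psi'(v_j)=mw_j\psi(v_j)$. In part (a), $\psi(0)=0$.

The function $\psi$ is affine in $e^{-x/\eta}$. So if $Q$ is the value of the move chosen by $\pi^*$ from state $i$, then (3.1) gives
$$\mathbb E\,\psi(Q)=\psi(v_i).\tag{C.2}$$
The definition of $\kappa_j$ gives $\beta w_j(1-\kappa_j)=1-\kappa_j-1/p$. By (C.1), a move toward live state $j$ therefore satisfies
$$\psi(v_j)=\psi(Q)\big(1-m(1-\kappa_j-1/p)\lambda+\mathcal O(\lambda^2)\big).$$
The move stays live with probability $1-\kappa_j\lambda+\mathcal O(\lambda^2)$ under $P^w$, and $1-\lambda+\mathcal O(\lambda^2)$ under $P^o$.

Give live state $j$ the potential $\psi(v_j)$ and give the absorbing states potential zero. Combining these expansions with (C.2) shows how one round of $\pi^*$ changes the expected potential.

- In part (b), $m=1$. Under $P^w$ the potential is multiplied by $1-\lambda/p'+\mathcal O(\lambda^2)$. Under $P^o$, every policy stays live with probability at most $1-\lambda$. Put $\rho=1$.

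- In part (a), $m=p$. Switching contributes zero both to (C.2) and to the potential. With $\rho=p(1-\kappa_1)$, the factor is $1-\rho\lambda/p'+\mathcal O(\lambda^2)$ under $P^w$ and $1-\rho\lambda+\mathcal O(\lambda^2)$ under $P^o$.

The potentials of live states and the probabilities of entering the core are positive constants. Hence, in both cases,
$$\mathrm q\ge c\,e^{-n(\rho\lambda/p'+C\lambda^2)},\qquad \mathrm d\le C\,e^{-n(\rho\lambda-C\lambda^2)}.$$
Choose the least $n$ for which the second bound is at most $N/(16K)$. $\square$

*Proof of Lemma C.2.* The value of $\pi$ is at most its payoff against $P^w$. In that payoff, substitute
$$r_h+\beta\,\mathrm{KL}(P_h^w\|P_h^o)=Q_h^*-P_h^wV_{h+1}^*,\qquad Q_h^*-V_h^*=\eta\log(\pi_h^*/\widetilde\pi_h).$$
Telescoping gives $\mathrm{Gap}(\pi)\ge\eta\,\mathrm{KL}(\mathbb Q^\pi\|\mathbb Q^*)$, which implies the first claim.

For each pair $z$, let $E_z$ be the event that its first action is played. These events are disjoint, so
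$$\mathrm{Gap}(\pi)\ge\eta\sum_z\Big(\sqrt{\mathbb Q^\pi(E_z)}-\sqrt{\mathbb Q^*(E_z)}\Big)^2.$$
For fixed $\pi$, the number $\mathbb Q^\pi(E_z)$ does not depend on the signs. According to the sign of $z$, the number $\mathbb Q^*(E_z)$ is
$$\frac{\mathrm q}N\cdot\frac{e^{1/\eta}}{1+e^{1/\eta}}\qquad\text{or}\qquad\frac{\mathrm q}N\cdot\frac1{1+e^{1/\eta}}.$$
At least one of the two signs therefore makes the $z$-th summand at least $c\,\mathrm q/N$.

By Markov's inequality, at least $N/2$ pairs are untried after $k$ episodes with probability at least $1/2$. Given the data and the algorithm's randomness, the signs of untried pairs are independent and uniform. With conditional probability at least $1/2$, at least half of these pairs each contribute $c\,\mathrm q/N$ or more. $\square$

## D. Proof of the Result in Linear Setting

*Proof of Theorem 6.2.* For $h<H$, the function $f_h^k$ is determined through (4.1) and (4.2) by $\phi^\top\boldsymbol w+\|\phi\|_M$. Here $\|\boldsymbol w\|_2\le K$, $M\succeq0$ and $\|M\|_F\le C_b^2d^{5/2}\iota$. For $h=H$, it is constant.

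Because of the clipping, and because the soft maximum is nonexpansive, two such functions satisfy
$$\|f-f'\|_\infty\le e^{1/\beta}\big(\|\boldsymbol w-\boldsymbol w'\|_2+\|M-M'\|_F^{1/2}\big).$$
The class therefore has a $1/K$-cover of log-size at most $Cd^2(\iota+\log C_b)$. Apply Lemma E.4 on this cover. The covering error adds at most $2$. So with probability at least $1-\delta/2$, for all $k$ and $h$,
$$\Big\|\sum_{j<k}\phi_h^j\big(f_h^k(s_{h+1}^j)-P_h^of_h^k(s_h^j,a_h^j)\big)\Big\|_{(\Sigma_h^k)^{-1}}\le Cd\sqrt{\iota+\log C_b}.$$
The ridge bias is at most $\sqrt d\,\|\phi\|_{(\Sigma_h^k)^{-1}}$. Hence $|\phi^\top\boldsymbol w_h^k-P_h^of_h^k|\le b_h^k$ for large $C_b$.

As in the tabular proof, $0\le e_h^k\le2\beta e^{1/\beta}b_h^k$. Thus (B.1) holds with $\xi_h^k=H(b_h^k)^2$. Each episode contributes at most $Cd^2H^2\iota$ to $\sum_{k,h}\xi_h^k$. Lemmas E.3 and E.4 give, with probability at least $1-\delta/2$,
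$$\sum_k\mathbb E_{\pi^k}\sum_h\xi_h^k\le Cd^3H^2\iota^2.$$
The first bound in (B.2) and concavity finish the proof. $\square$

## E. Auxiliary Lemmas

**Lemma E.1** (Cover & Thomas, 2006, Theorem 11.2.1). Let $\widehat P$ be the empirical law of $n$ independent samples from a distribution $P$ on at most $B$ points. Then $\Pr(\mathrm{KL}(\widehat P\|P)>x)\le(n+1)^Be^{-nx}$.

**Lemma E.2.** If $0\le f\le1$ and $\mathsf H^2(P,P')\le\xi$, then
$$|P'f-Pf|\le2\sqrt{\mathrm{Var}_P(f)\,\xi}+\xi,\qquad \sqrt{\mathrm{Var}_{P'}(f)}\le\sqrt{\mathrm{Var}_P(f)}+\sqrt\xi.$$

*Proof.* Put $\Delta=\sqrt{P'}-\sqrt P$ and $\bar f=f-Pf$. Apply Cauchy–Schwarz to $P'f-Pf=\sum(2\sqrt P\Delta+\Delta^2)\bar f$. Apply the triangle inequality to $\sqrt{\mathrm{Var}_{P'}(f)}\le\|(\sqrt P+\Delta)\bar f\|_2$. $\square$

**Lemma E.3.** Let $X_k\in[0,M]$ be adapted, with conditional means $\bar X_k$ given the past. With probability at least $1-\delta$, we have $\sum_{k\le K}\bar X_k\le2\sum_{k\le K}X_k+2M\log(1/\delta)$.

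*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_k(\bar X_k/2-X_k)/M\big)$ is a supermartingale. Apply Markov's inequality. $\square$

**Lemma E.4** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). Let $\phi_j$ be predictable vectors in the unit ball of $\mathbb R^d$, let $\varepsilon_j\in[-1,1]$ be martingale differences, and let $\Sigma_k=I+\sum_{j<k}\phi_j\phi_j^\top$. Then $\sum_{k\le K}\|\phi_k\|_{\Sigma_k^{-1}}^2\le2d\log(1+K)$. With probability at least $1-\delta$, for all $k\le K$,
$$\Big\|\sum_{j<k}\phi_j\varepsilon_j\Big\|_{\Sigma_k^{-1}}^2\le d\log(1+K)+2\log(1/\delta).$$
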